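# The Limits of DGD$^2$ in Matrix Completion: A Two-Thirds Connectivity Law and an Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a $p\times p$ matrix from $N\ll p^2$ uniformly sampled entries, held by a network of $m$ agents. The algorithm DGD$^2$ of Maros and Scutari is known to converge linearly, up to a tolerance, when the connectivity parameter satisfies $\rho\lesssim m^{-5}$. We determine how far this guarantee can be improved.

First, $\rho\le m^{-2/3}$ suffices, and no smaller exponent works for all problem sizes. For each smaller exponent we give instances on which every constant stepsize either loses a power of $m$ in accuracy or needs $\Omega(p^2/N)$ iterations.

Second, the tolerance cannot be removed. Consider a well-conditioned incoherent rank-$r$ matrix whose entries are comparable to the imposed entrywise bound and at most half of it. Suppose that $N\gtrsim rp\log^2p$ entries are observed without noise and that $\rho\le1/m$. The convex estimator is then exact. Yet, from a data-independent starting point, every constant stepsize either needs $\Omega(p^2/N)$ iterations or stalls at relative squared error $\Omega(rp/N)$. This also holds for centralized projected gradient.

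## 1 Introduction

Each of $m$ agents observes $n$ random entries of an unknown matrix $\Theta^\star\in\mathbb R^{p\times p}$, for a total of $N=mn$ samples. For a matrix $V$ and a cell $e=(a,b)$, write $V(e)\triangleq pV_{ab}$. Sample $l$ belongs to agent $j(l)$ and consists of a cell $e_l$ and the response $y_l=\Theta^\star(e_l)+\sigma\xi_l$. The agents wish to solve

$$\min_{\Theta\in\mathcal C}\ \frac1m\sum_{j=1}^m\mathcal L_j(\Theta),\qquad \mathcal L_j(\Theta)\triangleq\frac1{2n}\sum_{l:\,j(l)=j}\big(\Theta(e_l)-y_l\big)^2,\tag{1}$$

where $\mathcal C\triangleq\{\Theta:\|\Theta\|_*\le\|\Theta^\star\|_*,\ \max_e|\Theta(e)|\le\omega\}$ and $\|\cdot\|_*$ is the nuclear norm. This is the formulation of [10, Corollary 2], normalized as in Appendix G.2 there.

Given a gossip matrix $W$ and a stepsize $\alpha$, the algorithm DGD$^2$ [10] is

$$\Theta_i^{t+1}=\Pi_{\mathcal C}\Big(\sum_jw_{ij}\big[(W\Theta^t)_j-\alpha\nabla\mathcal L_j((W\Theta^t)_j)\big]\Big),\qquad(W\Theta)_j\triangleq\sum_kw_{jk}\Theta_k.\tag{2}$$

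For $m=1$ it is the centralized projected gradient algorithm (PGA). Let $J=\mathbf 1\mathbf 1^\top/m$ and $\rho=\|W-J\|_{\rm op}$. For rank $r$, $\alpha=1$ and $\rho\lesssim m^{-5}$, the guarantee of [10] reads

$$\mathrm{err}_t\triangleq\frac1m\sum_i\|\Theta_i^t-\Theta^\star\|_F^2\le(7/8)^t\,\mathrm{err}_0+\mathcal O\Big((\omega^2+\sigma^2)\frac{rp\log p}N\Big).\tag{3}$$

It differs from the same paper's guarantee for exactly sparse regression in two ways. The network condition is much stronger ($m^{-5}$ against $m^{-2.5}$), and the tolerance does not vanish with the noise. This raises two questions.

**(Q1)** What is the smallest exponent $a$ for which $\rho\lesssim m^{-a}$ ensures (3)?

**(Q2)** When (1) recovers $\Theta^\star$ exactly, does some stepsize make DGD$^2$ converge to $\Theta^\star$ at a dimension-independent rate?

### 1.1 Related works

Guarantees for decentralized high-dimensional estimation mostly concern sparse vectors. They cover penalized gradient descent [6], gradient tracking [11] and quantile regression [17]. The last two require $\rho$ to be polynomially small in $m$, as a sufficient condition. For problem (1) we know of no improvement on [10] and of no lower bound. In stochastic optimization, the quality of a network has been described by the variance reduction that gossip provides [16]. A variance calculation suggests the answer $a=1/2$ to (Q1), which turns out to be wrong.

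The centralized counterpart of (3) is due to Agarwal, Negahban and Wainwright [1], and its tolerance also contains $\omega$. Some noise-free error is unavoidable when only the entries of $\Theta^\star$ are bounded, because such a matrix need not be identifiable [13]. This explanation does not apply to incoherent matrices, which nuclear norm minimization recovers exactly [3]. For incoherent positive semidefinite matrices, Ding and Chen [4] proved that projected gradient on the *rank* constraint converges exactly and linearly with the analogue of $\alpha=1$. One might therefore expect a positive answer to (Q2).

Our lower bounds use a two-point Lyapunov function. This idea is classical for synchronous dynamics with symmetric interactions [5, 9], and a related functional appears in recent work on large-step gradient descent [14]. We use it to certify an estimation error.

### 1.2 Major contributions

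**(i) The connectivity exponent is $2/3$.** Theorem 1 bounds the error for every symmetric stochastic $W$. The network enters through the factor $1+m\rho^{3/2}$, so $\rho\le m^{-2/3}$ suffices. Theorem 2 gives instances on which the bound is attained up to a factor $\log p$, and on which changing the constant stepsize does not help.

**(ii) The tolerance is an error floor.** Theorem 3 answers (Q2) in the negative, for noiseless incoherent instances and $\rho\le1/m$. From a fixed starting point, stepsizes below $3N/p^2$ are slow and all others fail to converge. For $3N/p^2\le\alpha\le1$ the error settles at order exactly $\omega^2rp/N$, and averaging over agents and iterations does not reduce its order. For suitable matrices this also happens from $\Theta^0=0$ with the prescribed stepsize $\alpha=1$.

## 2 Setup and Background

The letters $c,C$ denote positive constants that may change from line to line. They are universal in the upper bounds. In the lower bounds they may depend on the parameters $\nu,\mu$ defined below. "With high probability" (w.h.p.) means with probability at least $1-CN/p^2$, which tends to one under the high-dimensional scaling $p^2/N\to\infty$.

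The first two assumptions hold throughout.

**Assumption 1.** *We have $\Theta^\star\in\mathcal C$ and $2\le p\le N\le p^2$. The cells $e_l$ are i.i.d. uniform. The $\xi_l$ are i.i.d., independent of the cells, centered, and satisfy $\mathbb E|\xi_l|^3\le2$.*

**Assumption 2.** *$W$ is symmetric and entrywise nonnegative, and $W\mathbf 1=\mathbf 1$.*

The lower bounds concern matrices of the following kind.

**Assumption 3.** *$\Theta^\star$ has rank $r$, $\max_e|\Theta^\star(e)|\le\omega/2$, and $\|\Theta^\star\|_*\ge\nu\omega\sqrt r$ for some $\nu>0$.*

This implies $\nu\omega\le\|\Theta^\star\|_F\le\omega/2$. A rank-$r$ matrix with compact SVD $L\Sigma R^\top$ is *$\mu$-incoherent* if all rows of $L$ and $R$ have squared norm at most $\mu r/p$.

**Error geometry:** For an integer $r\ge1$, put
$$\delta\triangleq rp/N,\qquad\tau_r\triangleq\sum_{i>r}\sigma_i(\Theta^\star).$$
Let $L\Sigma R^\top$ be a best approximation of $\Theta^\star$ of rank at most $r$, and let $P_\perp V=(I-LL^\top)V(I-RR^\top)$. Every $V\in\mathcal C-\Theta^\star$ satisfies the standard inequalities

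$$\|P_\perp V\|_*\le-\langle LR^\top,V\rangle+2\tau_r,\qquad\|V\|_*\le3\sqrt r\,\|V\|_F+2\tau_r.\tag{4}$$

The first follows from the subgradient inequality at $L\Sigma R^\top$. The second follows because $V-P_\perp V$ has rank at most $2r$.

**Network setup:** For stacks $U=(U_1,\dots,U_m)$ of matrices, let $\langle U,V\rangle=\frac1m\sum_i\langle U_i,V_i\rangle$, with norm $\|\cdot\|$, and let $\bar U=\frac1m\sum_iU_i$. A single matrix is identified with the constant stack. The errors $\Delta^t=(\Theta_i^t-\Theta^\star)_i$ lie in $\mathcal K\triangleq(\mathcal C-\Theta^\star)^m$, and $\mathrm{err}_t=\|\Delta^t\|^2$. Define

$$U[l]\triangleq(WU)_{j(l)}(e_l),\qquad\langle U,V\rangle_N\triangleq\frac1N\sum_lU[l]V[l],\qquad g(U)\triangleq\frac\sigma N\sum_l\xi_lU[l].$$

Then $\mathbb E\langle U,V\rangle_N=\langle WU,WV\rangle$, and $|U[l]|\le2\omega$ on $\mathcal K$.

For $\lambda>0$ and a fixed matrix $S$ with $|S(e)|\equiv1$, define the nonnegative random variables

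$$\begin{aligned}
Z(\lambda)&=\sup_{U,V\in\mathcal K}\Big\{|\langle U,V\rangle_N-\langle WU,WV\rangle|-\lambda\|U\|^2-\lambda\|V\|^2\Big\},\\
Z_\xi(\lambda)&=\sup_{U\in\mathcal K}\Big\{\frac\omega N\Big|\sum_l\xi_lU[l]\Big|-\lambda\|U\|^2\Big\},\\
Z_S(\lambda)&=\sup_{U\in\mathcal K}\Big\{\omega|\langle U,S\rangle_N-\langle U,S\rangle|-\lambda\|U\|^2\Big\}.
\end{aligned}$$

**Lemma 1.** *Each of these variables has variance at most $C\omega^4/N$ and mean at most*
$$C\omega^2\frac pN\left[\frac{r(1+m\rho^2)}\lambda+\frac{\sqrt r\,(1+m\rho^{3/2})\log p}{\sqrt\lambda}\right]+\frac{C\lambda\tau_r^2}r.$$
*If $\tau_r=0$, $\rho\le1/m$ and $N\ge p\log^2p$, the means of $Z(\lambda)$ and $Z_S(\lambda)$ are at most $C\omega^2\delta/\lambda$.*

The proof is in Appendix E.

## 3 Algorithm Structure: DGD$^2$ as Alternating Minimization

By (2), $\Delta^{t+1}$ is the projection onto $\mathcal K$ of the stack $A^t$ determined by

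$$\langle A^t,V\rangle=\langle W\Delta^t,WV\rangle-\alpha\langle\Delta^t,V\rangle_N+\alpha g(V)\quad\text{for all }V.\tag{5}$$

Because $W$ is applied both before and after the gradient step, the bilinear part of (5) is symmetric. We can therefore define the symmetric energy

$$\mathcal E(U,V)\triangleq Q(U,V)+\alpha\langle U,V\rangle_N-\alpha g(U+V),$$

where, with $\|U\|_\circ^2\triangleq\|U\|^2-\|WU\|^2\ge0$,

$$Q(U,V)\triangleq\tfrac12\|U\|^2+\tfrac12\|V\|^2-\langle WU,WV\rangle=\tfrac12\|W(U-V)\|^2+\tfrac12\|U\|_\circ^2+\tfrac12\|V\|_\circ^2.\tag{6}$$

If one argument is a constant stack, then $Q(U,V)=\frac12\|U-V\|^2$. Write $\mathcal E_t=\mathcal E(\Delta^t,\Delta^{t+1})$.

**Lemma 2.** *For every $\alpha>0$ and every feasible initialization, $\mathcal E_t=\min_{V\in\mathcal K}\mathcal E(\Delta^t,V)$, the sequence $\mathcal E_t$ is nonincreasing, and*
$$\|\Delta^t-\Delta^0\|^2\le2t\Big(\mathcal E(\Delta^0,\Delta^0)-\min_{\mathcal K\times\mathcal K}\mathcal E\Big).\tag{7}$$

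*Proof.* By (5), $\mathcal E(\Delta^t,V)$ equals $\frac12\|V-A^t\|^2$ plus a term independent of $V$. This proves the first claim. Set $\Delta^{-1}=\Delta^0$. Strong convexity and symmetry give $\mathcal E_t\le\mathcal E_{t-1}-\frac12\|\Delta^{t+1}-\Delta^{t-1}\|^2$. Finally, $\Delta^t-\Delta^0$ is a sum of at most $t$ such two-step increments, so (7) follows from Cauchy–Schwarz. $\square$

## 4 Statistical-Computational Limits

We begin with the upper bound against which the lower bounds are measured.

**Theorem 1.** *There is a random variable $\Gamma$ such that, for all $\alpha\in(0,1]$, all feasible initializations and all $t$,*
$$\mathrm{err}_t\le(1-3\alpha/4)^t\,\mathrm{err}_0+\Gamma.$$
*For every $r\ge1$, both in expectation and w.h.p.,*
$$\Gamma\le C(\omega^2+\sigma^2)\frac pN\Big[r(1+m\rho^2)+\sqrt r\,(1+m\rho^{3/2})\log p\Big]+\frac{C\tau_r^2}r.\tag{8}$$
*If $\sigma=0$, $\tau_r=0$, $\rho\le1/m$ and $N\ge p\log^2p$, then $\Gamma\le C\omega^2rp/N$ in the same sense.*

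**Corollary 1.** *Let $\rho\le m^{-2/3}$ and $\alpha=1$. Suppose $\sum_i\sigma_i(\Theta^\star)^q\le R_q$ for some $q\in[0,1]$, where $q=0$ means rank at most $R_0$. Then, w.h.p.,*
$$\mathrm{err}_t\le4^{-t}\,\mathrm{err}_0+CR_q\Big((\omega^2+\sigma^2)\frac{p\log p}N\Big)^{1-q/2}\quad\text{for all }t.$$

This recovers the tolerance of [10, Corollary 2] with $m^{-5}$ replaced by $m^{-2/3}$. Only three moments of the noise are needed, although our bound on the failure probability is polynomial rather than exponential.

### 4.1 Lower bounds

**Theorem 2.** *Let Assumption 3 hold, with standard Gaussian noise and $\sigma=\omega$. Let*
$$n\le cp,\qquad\rho=\frac{n^2}{rp^2},\qquad W=(1-\rho)J+\rho I,\qquad m\rho^{3/2}\ge C(\sqrt r+\log p).$$
*Then the following hold w.h.p., simultaneously for all stepsizes.*

*(a) If $\alpha\ge N/p^2$, then for every feasible initialization and every $t\ge0$,*
$$\max_{t\le s\le t+\lceil1/\alpha\rceil}\mathrm{err}_s\ \ge\ c\,\omega^2\rho\ =\ c\,\omega^2\frac pN\sqrt r\;m\rho^{3/2}.$$

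*(b) If $\alpha<N/p^2$ and all agents start at $0$, then $\mathrm{err}_t\ge\|\Theta^\star\|_F^2/4$ for all $t\le cp^2/N$.*

*On the exponent:* On these instances the right side of (8) is $\mathcal O(\omega^2\rho\log p)$, so the bounds match up to $\log p$. Fix any $a\in(0,2/3)$ and take
$$r=1,\qquad\Theta^\star(e)\equiv\omega/2,\qquad n=m^2,\qquad p=\lceil m^{2+a/2}\rceil.$$
Then $\rho\le m^{-a}$ and $N/p^2\to0$, and Theorem 2 applies for large $m$. The error in part (a) exceeds the tolerance in (3) by a factor of order $m^{1-3a/2}/\log m$. Hence $2/3$ is the answer to (Q1).

*On the role of variance:* If $1/2<a<2/3$, then $\sum_jw_{ij}^2=(1+o(1))/m$. Each agent's mixed gradient at $\Theta^\star$ then has asymptotically the centralized variance, and accuracy is still lost.

For (Q2), call a run *trapped* if both of the following hold:

- $\mathrm{err}_t\ge c\omega^2\delta$ for every $t\ge1$.
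- The uniform average of $\Theta_i^t$ over all agents and over any two or more consecutive times $t\ge1$ has squared distance at least $c\omega^2\delta$ from $\Theta^\star$.

**Theorem 3.** *Let $\sigma=0$, $\rho\le1/m$ and $Crp\log^2p\le N\le cp^2$. The case $m=1$ is included.*

*(a) Let $\Theta^\star$ be any $\mu$-incoherent matrix satisfying Assumption 3. There is a common starting point $\Theta^0\in\mathcal C$, independent of the samples, of $W$ and of $\alpha$, such that w.h.p., simultaneously for all stepsizes:*

- *if $\alpha<3N/p^2$, then $\mathrm{err}_t\ge\mathrm{err}_0/4\ge c\omega^2\delta$ for all $t\le cp^2/N$;*
- *if $3N/p^2\le\alpha\le1$, the run is trapped;*
- *if $\alpha>1$, then $\mathrm{err}_t+\mathrm{err}_{t+1}\ge c\omega^2\delta$ for all $t$.*

*(b) Let $r$ be a power of two dividing $p$, and let all agents start at $0$. For each $\alpha\in(0,1]$ there is a rank-$r$ matrix $\Theta^\star$, with incoherence bounded by a universal constant and $\max_e|\Theta^\star(e)|\le\omega/2$, such that w.h.p.:*

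- *if $\alpha\ge C(1-\alpha)N/(\sqrt\delta\,p^2)$, the run is trapped;*
- *otherwise, $\mathrm{err}_t\ge\mathrm{err}_0/4\ge c\omega^2\delta$ for all $t\le c\sqrt\delta\,p^2/N$.*

*For $\alpha=1$, this matrix satisfies Assumption 3 with a universal $\nu$.*

*On the tolerance:* By Theorem 1, the error of a trapped run is eventually of order exactly $\omega^2rp/N$.

The estimator itself has no error. Chen [3] shows that a $\mu$-incoherent rank-$r$ matrix is the unique interpolant of minimal nuclear norm, with probability at least $1-Cp^{-c}$, if cells are revealed independently with probability at least $C\mu r\log^2p/p$. This property is monotone in the revealed set, and our sample contains a Poisson$(N/2)$ sample except with exponentially small probability. So, with probability at least $1-Cp^{-c}$, the unique solution of (1) in Theorem 3 is $\Theta^\star$. The floor is created by the algorithm.

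### 4.2 Sketch of the proofs

In Theorem 2, each agent gives extra weight $\rho$ to its own $n\ll p$ samples. Most of them lie in distinct rows and columns. Their noise therefore has about $n$ singular values of size $\omega\rho p/n$, which is larger than a dense random matrix with the same variance would have. Fitting this noise up to the entrywise bound uses nuclear norm $\omega n/p$, and the projection pays for it by shrinking the signal. The resulting squared error is about $\omega^2\min\{r\rho^2p^2/n^2,\ n^2/(rp^2)\}$. The two terms balance when $\rho=n^2/(rp^2)$.

In Theorem 3, a step larger than $2N/p^2$ overshoots on observed cells. We exhibit two feasible errors with opposite signs on the observed cells of about $\delta p$ rows. Their energy is at most $-c\alpha\omega^2\delta$. By Lemma 2 the energy never rises again, and Lemma 1 shows that such low energy is impossible near $\Theta^\star$.

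## 5 Concluding Remarks

For matrix completion, the connectivity exponent of DGD$^2$ can be lowered from $5$ to $2/3$ and no further. The noise-free part of its tolerance can lose its logarithm when $\rho\le1/m$ and $N\gtrsim rp\log^2p$, but it cannot be reduced further, even for incoherent matrices on a single machine.

The exponent $2/3$ is a worst case over problem sizes and gossip matrices, so a particular instance may tolerate a larger $\rho$. All lower bounds concern iteration (2) with a constant stepsize. Whether a varying stepsize can remove the floor at a dimension-independent rate remains open.

# Appendix

**Secs. A, B and C** prove Theorems 1, 2 and 3. **Sec. D** proves the technical lemma that converts negative energy into error. **Sec. E** proves the deviation bounds.

## A Proof of Theorem 1 and Corollary 1

Let $\Gamma_0=Z(1/16)+\frac\sigma\omega Z_\xi\big(\frac\omega{16\sigma}\big)$, omitting the second term if $\sigma=0$. Since $0\in\mathcal K$, the projection satisfies $\|\Delta^{t+1}\|^2\le\langle A^t,\Delta^{t+1}\rangle$. By (5) and the definitions of $Z$ and $Z_\xi$,

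$$\begin{aligned}\mathrm{err}_{t+1}&\le(1-\alpha)\langle W\Delta^t,W\Delta^{t+1}\rangle+\tfrac\alpha8(\mathrm{err}_t+\mathrm{err}_{t+1})+\alpha\Gamma_0\\&\le\big(\tfrac12-\tfrac{3\alpha}8\big)(\mathrm{err}_t+\mathrm{err}_{t+1})+\alpha\Gamma_0.\end{aligned}$$

Hence $\mathrm{err}_{t+1}\le(1-3\alpha/4)\mathrm{err}_t+2\alpha\Gamma_0$, and we may take $\Gamma=3\Gamma_0$.

Lemma 1 gives the bounds in expectation, using $\sigma^{3/2}\omega^{1/2}\le\omega^2+\sigma^2$. It also gives $\operatorname{Var}\Gamma\le C(\omega^2+\sigma^2)^2/N$. By Chebyshev's inequality, $\Gamma\le\mathbb E\Gamma+(\omega^2+\sigma^2)p/N$ w.h.p. $\square$

For later use, note that $Q\ge\alpha Q$ when $\alpha\le1$. The same estimates then give

$$\mathcal E(U,V)\ge\alpha\Big[\tfrac38\big(\|U\|^2+\|V\|^2\big)-2\Gamma_0\Big]\qquad(U,V\in\mathcal K,\ \alpha\le1).\tag{9}$$

*Proof of Corollary 1.* Let $\beta^2=(\omega^2+\sigma^2)p\log p/N$. Then (8) gives $\Gamma\le C(r\beta^2+\tau_r^2/r)$, which settles $q=0$.

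For $q>0$, put $x=R_q\beta^{-q}$. The claimed tolerance is $Cx\beta^2$. If $x<1$, then $\mathrm{err}_t\le4\|\Theta^\star\|_*^2\le4R_q^{2/q}\le4x\beta^2$. If $x\ge1$, take $r=\lceil x\rceil\le2x$. Then $\sigma_{r+1}(\Theta^\star)\le\beta$, so $\tau_r\le R_q\beta^{1-q}=x\beta$. $\square$

## B Proof of Theorem 2

Put $\gamma=\nu^2/24$, $\eta=\gamma/208$ and $\varepsilon=\gamma\sqrt\rho/\nu$. Since $n\le cp$, we may assume $\rho\le\eta$, $\varepsilon\le\eta$ and $2n/p\le\eta^2/8$. The hypotheses also give $m\rho\ge1$ and $\rho\ge p/N$. For this gossip matrix,

$$U[l]=\rho\,U_{j(l)}(e_l)+(1-\rho)\bar U(e_l).\tag{10}$$

**Step 1: the event.** On constant stacks, $\|\cdot\|_N$ and $g$ do not depend on $W$. Apply Lemma 1 with gossip matrix $J$ and $\lambda=1$. Its bound on the means is $C\omega^2\rho(\sqrt r+\log p)/(m\rho^{3/2})$, which is at most $\eta\omega^2\rho/2$ by hypothesis. By Chebyshev's inequality, w.h.p. every $Y\in\mathcal C-\Theta^\star$ satisfies

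$$\|Y\|_N^2\le3\|Y\|^2+\eta\omega^2\rho,\qquad|g(Y)|\le\|Y\|^2+\eta\omega^2\rho.\tag{11}$$

Call sample $l$ *good* if $|\xi_l|\le4/\eta$ and no other sample of the same agent lies in its row or column. A sample is bad with probability at most $\eta^2/16+2n/p\le\eta^2/4$. Replacing one sample changes the number of bad samples by at most $5$. By the Efron–Stein and Chebyshev inequalities, the bad fraction is at most $\eta^2/2$ w.h.p.

Also w.h.p., $\frac1N\sum\xi_l^2\le2$ and $\frac1N\sum|\xi_l|\ge3/4$. Cauchy–Schwarz then gives

$$\frac1N\sum_{l\text{ bad}}|\xi_l|\le\eta,\qquad\frac1N\sum_{l\text{ good}}|\xi_l|\ge\frac12.\tag{12}$$

The rest of the proof is deterministic.

**Step 2: uniform bounds.** By (10) and (11), every $U\in\mathcal K$ satisfies

$$\|U\|_N^2\le8\rho^2\omega^2+2\|\bar U\|_N^2\le6\|U\|^2+10\eta\omega^2\rho.\tag{13}$$

The matrix with entry $\xi_l$ at each good cell of one agent has at most one nonzero entry per row and column. Its operator norm is therefore at most $4/\eta$. Use duality and (4) for the good samples, (12) for the bad ones, and (11) for $\bar U$. Since $\sqrt r\,p/n=\rho^{-1/2}$, we get

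$$g(U)\le\frac{12}\eta\,\omega\sqrt\rho\,\|U\|+2\eta\omega^2\rho+\|U\|^2+\eta\omega^2\rho\le C\|U\|^2+4\eta\omega^2\rho.\tag{14}$$

**Step 3: a comparison point.** Let $B_i(e_l)=\gamma\omega\operatorname{sign}\xi_l$ at the good samples of agent $i$, and let $B_i$ vanish elsewhere. Put $V_i=B_i-\varepsilon\Theta^\star$. We have $\|B_i\|_*\le\gamma\omega n/p\le\varepsilon\|\Theta^\star\|_*$ and $\gamma\le1/2$, so $V\in\mathcal K$.

Moreover, $\|B\|^2\le\gamma^2\omega^2n/p^2\le\gamma^2\omega^2\rho N/p^2$, because $m\rho\ge1$. Since $\nu\le1/2$, for $\alpha\ge N/p^2$ this gives

$$\|V\|^2\le\gamma^2\omega^2\rho/\nu^2,\qquad\|V\|_\circ^2=\|B\|_\circ^2\le\alpha\gamma^2\omega^2\rho.\tag{15}$$

A bad sample never shares its cell with a good sample of the same agent. So (10)–(12) yield

$$g(V)\ge\tfrac12\gamma\omega^2\rho-\varepsilon\omega^2\rho-\|V\|^2-\eta\omega^2\rho\ge\omega^2\rho\big(\gamma/2-\gamma^2/\nu^2-2\eta\big).\tag{16}$$

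**Step 4: telescoping.** Let $\psi_s=\frac12\|\Delta^s-V\|^2$. The projection inequality $\langle A^s-\Delta^{s+1},V-\Delta^{s+1}\rangle\le0$ reads

$$\begin{aligned}\alpha\big[g(V-\Delta^{s+1})-\langle\Delta^s,V-\Delta^{s+1}\rangle_N\big]&\le\langle\Delta^{s+1}-W^2\Delta^s,V-\Delta^{s+1}\rangle\\&=\psi_s-\psi_{s+1}+\langle\Delta^s,(I-W^2)V\rangle-Q(\Delta^s,\Delta^{s+1})\\&\le\psi_s-\psi_{s+1}+\tfrac12\|V\|_\circ^2.\end{aligned}\tag{17}$$

The last step uses Young's inequality and (6).

Let $T=\lceil1/\alpha\rceil$ and $M=\max_{t\le s\le t+T}\mathrm{err}_s$. Then $\psi_t/(\alpha T)\le M+\|V\|^2$. For $t\le s<t+T$, (13) gives

$$\langle\Delta^s,V-\Delta^{s+1}\rangle_N\le9M+3\|V\|^2+20\eta\omega^2\rho.$$

Divide (17) by $\alpha$, average over these $s$, and insert (14)–(16). The result is

$$\omega^2\rho\big(\gamma/2-6\gamma^2/\nu^2-26\eta\big)\le CM.$$

The left side equals $\gamma\omega^2\rho/8$, which proves (a).

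For (b), we have $Q(\Delta^0,\Delta^0)=0$ and $Q\ge0$. On $\mathcal K$, $|\langle U,V\rangle_N|\le4\omega^2$ and $|g(U)|\le3\omega^2$. So (7) gives $\|\Delta^t-\Delta^0\|^2\le Ct\alpha\omega^2$. For $t\le cp^2/N$ this is at most $\nu^2\omega^2/4\le\mathrm{err}_0/4$, and the triangle inequality finishes the proof. $\square$

## C Proof of Theorem 3

By Lemma 1 and Chebyshev's inequality, there is a universal $C_1$ such that, for each fixed $\lambda$, w.h.p. both $Z(\lambda)$ and $Z_S(\lambda)$ are at most $C_1\omega^2\delta/\lambda$. We use finitely many values of $\lambda$, which depend only on $\nu$. In particular,

$$\|U\|_N^2\le(1+2\lambda)\|U\|^2+C_1\omega^2\delta/\lambda\qquad(U\in\mathcal K).\tag{18}$$

**Lemma 3.** *In the setting of Theorem 3, let $\Theta^\star$ be $\mu$-incoherent of rank $r$, and fix $c_0>0$. With constants depending on $c_0$ and $\mu$, the following hold w.h.p., simultaneously for all stepsizes and feasible initializations.*

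*(i) If $\mathcal E_t\le-c_0\alpha\omega^2\delta$, then $\mathrm{err}_t+\mathrm{err}_{t+1}\ge c\omega^2\delta$.*

*(ii) If $\alpha\le1$ and $\mathcal E_1\le-c_0\alpha\omega^2\delta$, the run is trapped.*

*(iii) If $\alpha\le1$, $\Delta^0$ is a constant stack and $\mathrm{err}_0\ge c_0\omega^2\delta$, then $\mathrm{err}_t\ge\mathrm{err}_0/4$ for $t\le c/\alpha$.*

*Proof.* See Appendix D. $\square$

Both constructions use a fixed set of $k=\kappa p$ rows, with $\kappa\asymp\delta$. By Chebyshev's inequality, w.h.p. these rows contain between $\kappa N/2$ and $2\kappa N$ samples. Let $B$ be supported on their observed cells, with $|B(e)|\le b$. Since $B$ has rank at most $k$,

$$\|B\|_F^2\le2b^2\kappa N/p^2,\qquad\|B\|_*\le\sqrt k\,\|B\|_F\le\sqrt2\,b\kappa\sqrt{r/\delta}.\tag{19}$$

We write $P_{\rm obs}$ for the restriction of a matrix $P$ to the observed cells.

### C.1 Proof of part (a)

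Let $k=\lfloor\nu^4\delta p/6\rfloor$. Since $N\le cp^2$, we have $\nu^4\delta/12\le\kappa\le\nu^4\delta/6$. Let $P$ be the restriction of $\Theta^\star$ to its $k$ rows of largest norm. Then $\|P\|^2\ge\kappa\nu^2\omega^2$. The variance of $\|P\|_N^2$ is at most $\omega^2\|P\|^2/(4N)$, so w.h.p. $\|P\|_N^2\ge\kappa\nu^2\omega^2/2$.

Define
$$\Theta^0=(1-\varepsilon)(\Theta^\star-P),\qquad\varepsilon=\frac{\sqrt2\,\kappa}{\nu\sqrt\delta}<1.$$
Erasing rows does not increase the nuclear norm, so $\Theta^0\in\mathcal C$. By (19), $\|2P_{\rm obs}\|_*\le\varepsilon\|\Theta^\star\|_*$. Hence $V=\Delta^0+2P_{\rm obs}$ lies in $\mathcal K$.

On the observed cells of the chosen rows, $\Delta^0=-P$ and $V=P$. On all other rows, both equal $-\varepsilon\Theta^\star$. Also $\|P_{\rm obs}\|^2\le(N/p^2)\|P\|_N^2$. For $\alpha\ge3N/p^2$, Lemma 2 therefore gives, for every $t\ge0$,

$$\begin{aligned}\mathcal E_t\le\mathcal E(\Delta^0,V)&\le-\Big(\alpha-\frac{2N}{p^2}\Big)\|P\|_N^2+\frac{\alpha\varepsilon^2\omega^2}4\\&\le-\alpha\omega^2\Big(\frac{\kappa\nu^2}6-\frac{\kappa^2}{2\nu^2\delta}\Big)\le-\frac{\nu^6}{144}\alpha\omega^2\delta.\end{aligned}$$

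Lemma 3(i) and (ii) give the claims for $\alpha\ge3N/p^2$. The claim for smaller $\alpha$ follows from Lemma 3(iii), since $\mathrm{err}_0\ge\|P\|^2$. $\square$

### C.2 Proof of part (b)

**The matrix.** Fix $a_0=10^{-4}$ and $c_1=10^{-8}$. Choose $\vartheta\in(0,10^{-2}]$ with $\vartheta(8c_1+4C_1/c_1)\le10^{-3}$. By the hypotheses, $\delta$ and $N/p^2$ may be taken small relative to these constants.

Let $S$ be $1/p$ times the Kronecker product of an $r\times r$ Hadamard matrix with the all-ones matrix of order $p/r$. Then $|S(e)|\equiv1$, $\|S\|_*=\sqrt r$, and $S$ is $1$-incoherent. Let $P$ be its restriction to the first $k=\lfloor c_1\delta p\rfloor$ rows, so that $c_1\delta/2\le\kappa\le c_1\delta\le\vartheta^2$. Set

$$\varepsilon_0=\frac\kappa{a_0\vartheta\sqrt\delta}\le\frac12,\qquad\varepsilon=\max\{1-\alpha,\varepsilon_0\},\qquad a=\frac{a_0\omega\varepsilon_0}\varepsilon,\qquad a'=(1-\vartheta)a,$$
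$$\Theta^\star=a\vartheta S+a'P.$$

Thus $\Theta^\star$ is $aS$ with all but $k$ rows multiplied by $\vartheta$. It has rank $r$, is $\vartheta^{-2}$-incoherent, and satisfies $|\Theta^\star(e)|\le a\le a_0\omega$ and $\|\Theta^\star\|_*\ge a\vartheta\sqrt r$. For $\alpha=1$ we have $a=a_0\omega$, so Assumption 3 holds with $\nu=a_0\vartheta$. In all cases,

$$\varepsilon a\vartheta=\omega\kappa/\sqrt\delta,\qquad\|\varepsilon\Theta^\star\|^2\le\varepsilon^2a^2(\vartheta^2+\kappa)\le2c_1\omega^2\kappa.\tag{20}$$

In particular, $\mathrm{err}_0\ge a^2\vartheta^2\ge\omega^2\kappa^2/\delta\ge c\omega^2\delta$. Lemma 3(iii) then proves the claim for small $\alpha$. Assume from now on that $\alpha\ge C(1-\alpha)N/(\sqrt\delta p^2)$.

**Two comparison points.** Let $B=\frac\omega2P_{\rm obs}$ and $V_\pm=\pm B-\varepsilon\Theta^\star$. By (19) and (20), $V_\pm\in\mathcal K$. Put

$$X=\Delta^1+(1-\alpha)\Theta^\star,\qquad X_\pm=V_\pm+(1-\alpha)\Theta^\star,\qquad u=\alpha a\omega\kappa.$$

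We claim that $\|X_\pm\|^2\le10^{-3}u$.

- If $\varepsilon=\varepsilon_0$, then $\alpha\ge1/2$ and $u\ge a_0\omega^2\kappa/2$, while $\|X_\pm\|^2\le\omega^2\kappa(N/p^2+4c_1)$.
- If $\varepsilon=1-\alpha$, then $\|X_\pm\|^2=\|B\|^2\le\omega^2\kappa N/p^2$, while $u\ge\omega^2\kappa\cdot\frac{c_1\alpha\sqrt\delta}{2\vartheta(1-\alpha)}$. The condition on $\alpha$ gives the claim.

**The first step overshoots.** Write $d(V)=\langle V,S\rangle_N-\langle V,S\rangle$. Since $\Delta^0=-\Theta^\star$, up to an additive constant

$$\mathcal E(\Delta^0,V)=\tfrac12\|V+(1-\alpha)\Theta^\star\|^2-\alpha a\vartheta\,d(V)-\alpha a'\big(\langle V,P\rangle_N-\langle V,P\rangle\big).$$

Comparing the minimizer $\Delta^1$ with $V_+$ gives

$$\begin{aligned}\tfrac12\|X\|^2+\alpha a'\langle V_+,P\rangle_N\le{}&\tfrac12\|X_+\|^2+\alpha a'\langle\Delta^1,P\rangle_N\\&+\alpha a'\langle X_+-X,P\rangle+\alpha a\vartheta\big(d(\Delta^1)-d(V_+)\big).\end{aligned}\tag{21}$$

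We estimate three of these terms.

- We have $\alpha a'\langle V_+,P\rangle_N\ge\alpha a'\frac\kappa2(\frac\omega2-\varepsilon a)\ge u/5$.
- Since $\|P\|^2=\kappa$, Young's inequality gives $\alpha a'\langle X_+-X,P\rangle\le\frac18(\|X\|^2+\|X_+\|^2)+4a_0u$.
- On $\mathcal K$ we have $\omega|d(V)|\le\|V\|^2+C_1\omega^2\delta$. By (20), $\|\Delta^1\|^2\le2\|X\|^2+4c_1\omega^2\kappa$, and likewise for $V_+$ and $X_+$. So the last term of (21) is at most $\frac18(\|X\|^2+\|X_+\|^2)+10^{-3}u$.

It follows that
$$\tfrac14\|X\|^2+u/6\le\alpha a'\langle\Delta^1,P\rangle_N\le4u,$$
where the upper bound uses $|\Delta^1[l]|\le2\omega$. Therefore

$$\|X\|^2\le16u,\qquad\langle\Delta^1,P\rangle_N\ge\omega\kappa/6,\qquad\|\Delta^1\|^2\le\omega^2\kappa.\tag{22}$$

**The second step has negative energy.** Since $V_-$ is a constant stack,
$$Q(\Delta^1,V_-)=\tfrac12\|X-X_-\|^2\le17u\le17a_0\alpha\omega^2\kappa.$$
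By (22) and the bound on $d$, we have $|\langle\Delta^1,S\rangle_N|\le\omega\sqrt{c_1\delta}+(1+C_1)\omega\delta$. Together with (20), this gives

$$\begin{aligned}\langle\Delta^1,V_-\rangle_N&=-\big(\tfrac\omega2+\varepsilon a'\big)\langle\Delta^1,P\rangle_N-\varepsilon a\vartheta\langle\Delta^1,S\rangle_N\\&\le\omega^2\kappa\Big(-\tfrac1{12}+\sqrt{c_1}+(1+C_1)\sqrt\delta\Big).\end{aligned}$$

For small $\delta$ we conclude that $\mathcal E_1\le\mathcal E(\Delta^1,V_-)\le-\alpha\omega^2\kappa/20$. Lemma 3(ii) completes the proof. $\square$

## D Technical Lemmata

Let $\mathcal T=\ker P_\perp$. We need two further deviation bounds, which are proved in Appendix E.

**Lemma 4.** *Fix $\eta\in(0,1)$. Let $\Theta^\star$ be $\mu$-incoherent of rank $r$, and let $\rho\le1/m$ and $N\ge C\eta^{-2}\mu rp\log^2p$. There is a universal $C_2$ such that, with probability at least $1-C\eta^{-2}N/p^2$:*

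*(i) $\|D\|_N^2\le\|WD\|^2+\eta\|D\|^2$ for all $D\in\mathcal T^m$;*

*(ii) $\frac1N\sum_l\min\{D[l]^2,\omega^2\}\le\|WD\|^2+C_2\eta\omega^2\delta$ whenever $\frac1m\sum_i\|D_i\|_*\le\eta\omega\sqrt{r\delta}$.*

### Proof of Lemma 3

Let $U,V\in\mathcal K$ satisfy $\mathcal E(U,V)\le-c_0\alpha\omega^2\delta$. Since $Q\ge0$,

$$\|U\|_N\|V\|_N\ge c_0\omega^2\delta.\tag{23}$$

**(i)** Apply (18) with $\lambda=2C_1/c_0$ to the larger factor in (23).

**(ii)** By Lemma 2, the energy bound holds for $(U,V)=(\Delta^t,\Delta^{t+1})$ at every $t\ge1$. Since the energy is negative, (9) gives $\|U\|^2+\|V\|^2\le C\omega^2\delta$. Then (18) with $\lambda=1$ gives $\|V\|_N^2\le C\omega^2\delta$, and (23) gives $\|U\|_N^2\ge c\omega^2\delta$. Applying (18) with a large $\lambda$ yields $\|U\|^2\ge c\omega^2\delta$. This is the first property of a trapped run.

For the second property, consider the linear functional $h(U)=-\langle LR^\top,\bar U\rangle$. By (4), $h(U)\ge\frac1m\sum_i\|P_\perp U_i\|_*\ge0$ on $\mathcal K$. We claim that, for a small constant $\eta$,

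$$h(U)+h(V)>2\eta\omega\sqrt{r\delta}.\tag{24}$$

Let $D=(U-V)/2$. We have $Q\ge2\|WD\|^2$ by (6), and $\langle U,V\rangle_N\ge-\|D\|_N^2$. Since $\alpha\le1$, the energy bound implies

$$\|D\|_N^2\ge2\|WD\|^2+c_0\omega^2\delta.\tag{25}$$

Split $D=D'+D''$ with $D_i''=P_\perp D_i$. The stacks $WD'$ and $WD''$ are orthogonal. Each $D_i$ is half the difference of two elements of $\mathcal C$, so $|D[l]|\le\omega$. Hence
$$D[l]^2\le2D'[l]^2+2\min\{D''[l]^2,\omega^2\}.$$
If (24) fails, Lemma 4 applies to $D'$ and $D''$ and gives

$$\|D\|_N^2\le2\|WD\|^2+2\eta\|D\|^2+2C_2\eta\omega^2\delta\le2\|WD\|^2+C\eta\omega^2\delta,$$

with $C$ universal. For small $\eta$ this contradicts (25), so (24) holds.

A window of $T\ge2$ consecutive times contains at least $T/3$ disjoint consecutive pairs. Its average error $Y$ therefore satisfies $h(Y)\ge\frac23\eta\omega\sqrt{r\delta}$. Since $h(Y)\le\sqrt r\,\|Y\|_F$, the run is trapped.

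**(iii)** By (18), $\mathcal E(\Delta^0,\Delta^0)=\alpha\|\Delta^0\|_N^2\le C\alpha\,\mathrm{err}_0$. By (9), $\min\mathcal E\ge-C\alpha\omega^2\delta\ge-C\alpha\,\mathrm{err}_0$. Then (7) gives $\|\Delta^t-\Delta^0\|^2\le\mathrm{err}_0/4$ for $t\le c/\alpha$. $\square$

## E Empirical-Population Deviation Bounds

We use the symmetrization and contraction approach to matrix completion (see [7]), with quadratic offsets as in [8]. The exponent $3/2$ comes from truncating the weighted noise and controlling the discarded part through the entrywise constraint.

We rely on three published inequalities.

**(F1)** [2, Theorem 3.1] Let $G$ be a $p\times p$ matrix with independent centered Gaussian entries. Let $v_*$ be the largest variance, and let $v$ be the largest row or column sum of the variances. Then $\mathbb E\|G\|_{\rm op}\le C(\sqrt v+\sqrt{v_*\log p})$.

**(F2)** [12] For Rademacher signs $\epsilon_l$, $K$-Lipschitz functions $\phi_l$ and any offset $f$,
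$$\mathbb E\sup_\theta\Big\{\sum_l\epsilon_l\phi_l(x_l(\theta))-f(\theta)\Big\}\le\mathbb E\sup_\theta\Big\{K\sum_l\epsilon_lx_l(\theta)-f(\theta)\Big\}.$$

**(F3)** [15] Let $M_l$ be independent centered self-adjoint operators in dimension $k$, with $\lambda_{\max}(M_l)\le K$ and $\|\sum_l\mathbb EM_l^2\|_{\rm op}\le v$. Then
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_lM_l\Big)\ge\eta\Big)\le k\exp\Big(-\frac{\eta^2}{2v+2K\eta/3}\Big).$$

### E.1 Proof of Lemma 1

Each row of $W-J$ sums to zero and has Euclidean norm at most $\rho$. Hence

$$q_2\triangleq\max_i\sum_jw_{ij}^2\le\frac1m+\rho^2,\qquad q_3\triangleq\max_i\sum_jw_{ij}^3\le(m^{-2/3}+\rho)^3.$$

**Step 1: operator norms.** Let $\zeta_l$ be i.i.d. and symmetric, independent of the cells, with $\mathbb E|\zeta_l|^3\le16$. Put $z_{il}=w_{i,j(l)}\zeta_l$. For $b>0$, let
$$Y_i=\sum_lz_{il}\mathbf 1\{|z_{il}|\le b\}E_{e_l},$$
where $E_e$ is the matrix unit at cell $e$. We claim that

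$$\mathbb E\max_i\|Y_i\|_{\rm op}^2\le C\big(nq_2/p+b^2\log^2p\big).\tag{26}$$

Condition on the cells and on the $|\zeta_l|$. By Jensen's inequality, replacing the signs of the $\zeta_l$ by standard Gaussians costs a factor of at most $\pi/2$. Each resulting matrix has independent entries, with variances $\sum_{l:e_l=e}z_{il}^2\mathbf 1\{|z_{il}|\le b\}$.

Let $v$ and $v_*$ be as in (F1), maximized over $i$. Each operator norm is a $\sqrt{v_*}$-Lipschitz function of the Gaussians, and $m\le p^2$. So (F1), Gaussian concentration and a union bound show that the conditional expectation is at most $C(v+v_*\log p)$.

Both $v$ and $v_*$ are maxima of at most $2p^4$ sums of independent $[0,b^2]$-valued variables. The sums have means at most $Cnq_2/p$ and $Cnq_2/p^2$, respectively. Any such sum $H$ satisfies $\mathbb Ee^{H/b^2}\le e^{2\mathbb EH/b^2}$. Each expected maximum is thus at most twice the largest mean plus $b^2\log(2p^4)$. This proves (26).

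**Step 2: the linear process.** By symmetry of $W$,
$$\frac1N\sum_l\zeta_lU[l]=\frac1m\sum_i\frac1n\sum_lz_{il}U_i(e_l).$$
Put $x_i=\omega\frac pn\|Y_i\|_{\rm op}$. Duality, (4) and $|U_i(e)|\le2\omega$ give

$$\frac\omega N\Big|\sum_l\zeta_lU[l]\Big|\le\frac1m\sum_i\Big[x_i\big(3\sqrt r\|U_i\|_F+2\tau_r\big)+\frac{2\omega^2}n\sum_l|z_{il}|\mathbf 1\{|z_{il}|>b\}\Big].$$

The first term in the bracket is at most $\lambda\|U_i\|_F^2+4rx_i^2/\lambda+\lambda\tau_r^2/r$. The second has mean at most $32\omega^2q_3/b^2$. By (26),

$$\mathbb EZ_\zeta(\lambda)\le C\omega^2\Big[\frac{rpq_2}{n\lambda}+\frac{rp^2b^2\log^2p}{n^2\lambda}+\frac{q_3}{b^2}\Big]+\frac{\lambda\tau_r^2}r.\tag{27}$$

Choose $b^2=\frac n{p\log p}\sqrt{\lambda q_3/r}$. The last two terms in the bracket then both equal $\frac pn\sqrt{rq_3/\lambda}\,\log p$. Since $m\sqrt{q_3}\le\sqrt2(1+m\rho^{3/2})$, this is the stated bound.

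For $Z_\xi$, Jensen's inequality lets us replace $\xi$ by the symmetric variable $\xi-\xi'$, where $\xi'$ is an independent copy.

Now suppose that $\zeta=\epsilon$ is Rademacher, $\rho\le1/m$ and $N\ge p\log^2p$. All weights are at most $2/m$, so $b=2/m$ truncates nothing. The term $q_3/b^2$ is then absent, and for $\tau_r=0$ we obtain

$$\frac{p^2}{n^2}\,\mathbb E\max_i\|Y_i\|_{\rm op}^2\le\frac{Cp}N,\qquad\mathbb EZ_\epsilon(\lambda)\le\frac{C\omega^2\delta}\lambda.\tag{28}$$

**Step 3: the other two processes.** Write
$$U[l]V[l]=\Big(\frac{(U+V)[l]}2\Big)^2-\Big(\frac{(U-V)[l]}2\Big)^2.$$
The square is $4\omega$-Lipschitz on $[-2\omega,2\omega]$. For each sign of the absolute value in $Z$, symmetrize, split the offset equally between the two squares, and apply (F2). This gives $\mathbb EZ(\lambda)\le32\,\mathbb EZ_\epsilon(\lambda/8)$.

For $Z_S$, the factors $S(e_l)=\pm1$ are absorbed by the Rademacher signs, so $\mathbb EZ_S(\lambda)\le4\,\mathbb EZ_\epsilon(\lambda/2)$. Step 2 now gives all the claimed means.

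**Step 4: variances.** Replacing sample $l$ changes $Z$ and $Z_S$ by at most $8\omega^2/N$. It changes $Z_\xi$ by at most $2\omega^2(|\xi_l|+|\xi_l'|)/N$. The Efron–Stein inequality gives the variance bounds. $\square$

### E.2 Proof of Lemma 4

**(i)** On $\mathcal T^m$, write $D[l]=\langle f_l,D\rangle$. By incoherence, the projection of $E_e$ onto $\mathcal T$ has squared norm at most $2\mu r/p$. Hence $\|f_l\|^2\le mq_2\cdot2\mu rp\le4\mu rp$.

The operator $\frac1N\sum_lf_l\otimes f_l$ has mean $W^2$, whose norm is at most one. Apply (F3) to the centered summands, with $K=v=4\mu rp/N$ and dimension at most $p^4$. The failure probability is at most $1/p\le N/p^2$.

**(ii)** For fixed $D$, the left side has mean at most $\|WD\|^2$. The function $x\mapsto\min\{x^2,\omega^2\}$ is $2\omega$-Lipschitz. By symmetrization, (F2), duality and (28), the supremum of the deviation from the mean has expectation at most

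$$4\omega\cdot\frac pn\,\mathbb E\max_i\|Y_i\|_{\rm op}\cdot\eta\omega\sqrt{r\delta}\le C\eta\omega^2\delta.$$

Its variance is at most $\omega^4/N$ by the Efron–Stein inequality. Chebyshev's inequality completes the proof. $\square$
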